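# Linear Speedup from Local Steps in Nonsmooth Convex Federated Learning with Quantized Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices in federated learning (FL) take $H$ local steps per round in order to communicate less often. We study how many rounds this can save when the local losses are convex and $\tau$-Lipschitz, but possibly nonsmooth and unrelated to one another. The $d$ weights range over a cube, as fixed-point weights do, or over a product of Euclidean balls. Each step returns an exact local value and subgradient, and $G\le 2\tau$ bounds the heterogeneity of the losses. For $N\le d\epsilon/G$ devices, we give a deterministic protocol that reaches accuracy $\epsilon$ in $\tilde O(d/H+G/\epsilon)$ rounds. On the cube this is optimal up to logarithmic factors, even among randomized protocols with unlimited messages, provided that $d\ge (G/\epsilon)^4\log(4NHd)$ and the largest device weight lies in $[4\epsilon/G,\,2/3]$. In that regime, one protocol is near-optimal in local steps, rounds and weight precision at once. It uploads $H$ subgradients per round. A variant uploads only $\tilde O(d)$ bits per round and takes $N$ times more local steps. For a bounded number of devices in the same regime, this determines the minimax service delay up to logarithmic factors. We charge for loss evaluations and uploads, but not for other arithmetic.

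## I. Introduction

FL trains one model on data that stay on many devices [2]. Each round consists of local computation followed by an upload, and it ends when the slowest device finishes. Chen et al. [1] observed that, on current mobile hardware, these two parts take comparable time. They defined the *service delay* as the total time over all rounds. They reduced it by tuning the number $H$ of local steps, the weight precision $q_w$ and the upload precision $q_g$.

Their design balances "working" against "talking" by optimizing a convergence upper bound for one algorithm. This leaves a more basic question open. Does saving rounds necessarily cost extra computation, or is that a property of the algorithm?

Existing methods for nonsmooth convex losses suggest that it does. Fixed-point weights range over a cube, where minimizing a single Lipschitz convex loss takes about $d$ subgradient evaluations [9]. A cutting-plane method at the server attains this count, but spends a round on every evaluation. Communication sliding [6]–[8] uses local steps, but its Euclidean guarantees on the cube give order $\sqrt d/\epsilon$ rounds and $d/\epsilon^2$ steps. Methods that do not adapt their queries within a round need $\tilde\Omega(d^{1/3})$ rounds at constant accuracy, even with polynomially many queries [10], [11].

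We show that this conflict can be avoided. In our protocol, FedCut, every device runs $H$ cutting-plane steps on its own loss. Either the results move the devices toward a common solution, or they certify as much progress on the global problem as $\Omega(H)$ centralized steps. Our contributions are as follows.

- For convex Lipschitz losses with exact local subgradients and $N\le d\epsilon/G$, FedCut needs $\tilde O(d/H+G/\epsilon)$ rounds (Theorem 1). The speedup over centralized cutting planes is linear in $H$, up to logarithms, until $H\approx d\epsilon/G$. At constant relative accuracy, polylogarithmically many rounds and $\tilde O(d)$ steps per device suffice, with no similarity between the losses.
- We give two ways to shorten the uploads (Theorem 2). On the cube, each subgradient can be quantized to $\tilde O(\tau^2/\epsilon^2)$ bits. Alternatively, a device can send just two quantized vectors per round, at the price of a factor $N$ in the term $d/H$.
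- We prove matching lower bounds on the cube in high dimension, when the largest device weight lies in $[4\epsilon/G,\,2/3]$. For bounded $N$, they identify the minimax service delay in the delay model of [1] up to logarithmic factors (Corollary 1).

Section II describes the model. Section III gives the lower bounds, and Section IV presents FedCut and its guarantees. Section V compares it with other schemes, Section VI discusses related work, and Section VII concludes. The proofs are in the appendices.

## II. Convex Federated Learning with Quantized Weights

### A. FL framework

A server and $N$ devices minimize

$$F(w)=\sum_{n=1}^N p_nF_n(w),\qquad w\in\mathcal W,$$

where $p_n>0$ and $\sum_np_n=1$. Let $w^\star$ be a minimizer and $F^\star=F(w^\star)$.

Split $w\in\mathbb R^d$ into $m$ blocks $w_{[j]}$ of size $b$, so that $d=mb$. With $|\cdot|$ the Euclidean norm, define

$$\|w\|=\max_j|w_{[j]}|,\qquad \|g\|_*=\sum_j|g_{[j]}|,\qquad \mathcal W=\{w:\|w\|\le1\}.$$

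The case $b=1$ is the cube, and $b=d$ is the Euclidean ball.

**Assumption 1.** Each $F_n$ is convex and $\tau$-Lipschitz in $\|\cdot\|$, with $|F_n|\le\tau$ on $\mathcal W$. A *local step* of device $n$ at $w\in\mathcal W$ returns $F_n(w)$ and a subgradient $g$ with $\|g\|_*\le\tau$.

**Assumption 2.** Each $F_n-F$ is $G$-Lipschitz in $\|\cdot\|$.

Assumption 2 always holds with $G=2\tau$. We take $0<\epsilon\le G\le2\tau$ throughout. Logarithms are natural unless marked. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $d$, $N$ and $\tau/\epsilon$.

**Definition 1 (Weight quantization).** A $q_w$-bit model has all coordinates in $\{2^{1-q_w}i: i\in\mathbb Z,\ |i|<2^{q_w-1}\}$. The map $Q$ rounds each coordinate toward zero onto this grid.

Thus $Q(\mathcal W)\subset\mathcal W$, and $\|Q(w)-w\|\le\rho:=\sqrt b\,2^{1-q_w}$ on $\mathcal W$.

A protocol has $R$ rounds. In each round, every device takes at most $H$ adaptively chosen local steps and uploads a message. The server then broadcasts. The protocol has *accuracy* $\epsilon$ if the server's final output $\hat w\in\mathcal W$ satisfies $\mathbb E F(\hat w)-F^\star\le\epsilon$ on every instance.

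### B. The service delay

Suppose that steps are taken at $q_w$-bit models and uploads have at most $dq_g$ bits, where $q_w,q_g\ge1$. Following [1], the service delay is

$$T_{tot}=R\cdot\max_n\{H\,t_n^{cp}(q_w)+t_n^{cm}(q_g)\}. \tag{1}$$

Here $t_n^{cp}$ and $t_n^{cm}$ are affine functions with nonnegative coefficients. Put $t^{cp}=\max_nt_n^{cp}(1)$ and $t^{cm}=\max_nt_n^{cm}(1)$. Broadcasts are free, as in [1]. Arithmetic other than loss evaluation is also free, as is usual in oracle complexity.

The limit of $H$ steps applies in *every* round. Bounding only the total work of each device would lose up to a factor $N$ in delay, because a different device could be the straggler in each round.

## III. Limits of Different Strategies for Reducing the Service Delay

The following bounds hold for all randomized protocols of accuracy $\epsilon$, with messages of any length. They adapt standard constructions [5], [9], [10], [12], and are proved in Appendix B.

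### A. Impact of local computing

**Proposition 1.** If $\max_np_n\ge4\sqrt b\,\epsilon/G$, then $RH\ge(d-1)/\log_2(2d)$. If $\tau\ge2\sqrt b\,\epsilon$, then $NRH\ge(d-1)/\log_2(2d)$.

### B. Impact of data heterogeneity

**Proposition 2.** If $\max_np_n\le2/3$ and $d\ge(G/\epsilon)^4\log(4NHd)$, then $R\ge G/(192\epsilon)-1$.

### C. Impact of weight quantization

**Proposition 3.** If all local steps are taken at $q_w$-bit models, then $q_w\ge\log_2(\tau/\epsilon)-4$.

Each bound concerns a single resource. We next show that one protocol nearly meets all three on the cube.

## IV. Minimizing the Service Delay

### A. The main idea

Suppose that the devices share a convex set containing $w^\star$. Give device $n$ a price vector $\pi_n$, with $\sum_np_n\pi_n=0$. Starting from the shared set, the device runs $H$ center-of-gravity steps on $F_n+\langle\pi_n,\cdot\rangle$. Let $\theta_n$ be the best value it finds. The points with a smaller value fill at most an $e^{-\Omega(H)}$ fraction of the set.

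Because the prices cancel, a point with $F(w)<\sum_np_n\theta_n$ must beat $\theta_n$ for some $n$. Such points fill at most an $Ne^{-\Omega(H)}$ fraction of the set. So if $\sum_np_n\theta_n$ exceeds the target value, one round does the work of $\Omega(H)$ centralized cuts. Otherwise the local solutions are good, and the prices can be adjusted to bring their time averages together.

Ordinary price updates would need order $(G/\epsilon)^2$ rounds. To obtain $G/\epsilon$, we penalize local moves in a metric that emphasizes the blocks with the most accumulated disagreement. We also replace volume by a measure that concentrates in the same metric.

### B. The FedCut protocol

Set

$$\delta=\frac{\epsilon}{14},\qquad \alpha=\frac1{80},\qquad \beta=\frac G\delta\,(H+N\log H),\qquad q_w=\Big\lceil\log_2\frac{\sqrt b\,\tau}{\epsilon}\Big\rceil+9 .$$

Then $\rho\le\delta/(16\tau)\le\delta/(8G)$.

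**Metrics.** Device $n$ has a disagreement vector $U_n\in\mathbb R^d$, initially zero. Define

$$\omega_{n,j}=\frac{\cosh|U_{n,[j]}|}{\sum_i\cosh|U_{n,[i]}|},\qquad S_n(x)=\sum_j\cosh|U_{n,[j]}|\,\big(2-|x_{[j]}|^2\big).$$

Let $\Omega_n$ be the diagonal matrix that multiplies block $j$ by $\omega_{n,j}$, and write $|x|_n^2=\langle\Omega_nx,x\rangle$. The weighted mean of vectors $u_1,\dots,u_N$ is

$$\mathsf M(u)=\Big(\sum_np_n\Omega_n\Big)^{-1}\sum_np_n\Omega_nu_n .$$

Let $\psi_n(x)$ have blocks

$$\psi_n(x)_{[j]}=\frac{2-|x_{[j]}|^2}{2-|x|_n^2}\,\tanh|U_{n,[j]}|\,\frac{U_{n,[j]}}{|U_{n,[j]}|},$$

read as zero when $U_{n,[j]}=0$. Then $\nabla_{U_n}\log S_n(x)=\Omega_n\psi_n(x)$, and $\|\psi_n(x)\|\le2$ on $\mathcal W$.

**Distributions.** The state of the protocol defines auxiliary random vectors $X_1,\dots,X_N$. They are never sampled, and only their laws are used. There are two versions.

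- *Shared version.* All parties know a convex set $P$, initially $\mathcal W$. Here $X_1=\dots=X_N$, with density proportional to $\mathbf 1_P(x)\prod_nS_n(x)^{\beta p_n}$.
- *Private version.* Device $n$ keeps a convex set $P_n$, initially $\mathcal W\times[-\tau,2\tau]$. There are public multipliers $\lambda\ge0$ and $z_n\in\mathbb R^d$, initially zero. The pairs $(X_n,T_n)$ are independent, with densities proportional to
$$\mathbf 1_{P_n}(x,t)\,S_n(x)^{\beta p_n}\,e^{-p_n(\lambda t+\langle z_n,x\rangle)}. \tag{2}$$

**Algorithm 1: one iteration of FedCut at a target level $\ell\in[-\tau,\tau]$.**

1. *Prices.* Let $c_n=\mathbb EX_n$, $\hat c_n=Q(c_n)$ and $\hat\psi_n=2Q(\tfrac12\mathbb E\psi_n(X_n))$. Set
$$e_n=\hat c_n-\mathsf M(\hat c),\qquad \pi_n=G\,\Omega_n\big(\hat\psi_n-\mathsf M(\hat\psi)\big).$$

2. *Align.* If $G\sum_np_n|e_n|_n^2>\delta$, add $\beta\Omega_ne_n$ to each $z_n$ and end the iteration. This never happens in the shared version, where $e_n=0$.

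3. *Local search.* Device $n$ sets $C_n^0=\mathcal W$. For $h=1,\dots,H$, it computes $x_n^h=\mathbb E[X_n\mid X_n\in C_n^{h-1}]$ and takes a local step at $w_n^h=Q(x_n^h)$. Let $g_n^h$ be the subgradient, and let $v_n^h$ be the value rounded up to a multiple of $\delta$. It sets
$$\begin{aligned}
\theta_n^h&=v_n^h+\langle\pi_n,w_n^h\rangle+\tfrac G2|w_n^h-c_n|_n^2,\\
\nabla_n^h&=g_n^h+\pi_n+G\Omega_n(w_n^h-c_n),\\
C_n^h&=C_n^{h-1}\cap\{x:\langle\nabla_n^h,x-x_n^h\rangle<0\},
\end{aligned}$$
and stops early if $\nabla_n^h=0$. Let $w_n$ be a query with the least score $\theta_n^h$, and let $\theta_n$ be that score rounded down to a multiple of $\delta$. Put
$$\theta=\sum_np_n\theta_n,\qquad \hat F_n(x)=\max_h\{v_n^h+\langle g_n^h,x-w_n^h\rangle\}.$$

4. *Accept.* If $\theta\le\ell+3\delta$, add $\alpha(w_n-\mathsf M(w))$ to each $U_n$.

5. *Cut.* Otherwise, the shared version intersects $P$ with $\{\sum_np_n\hat F_n\le\ell\}$. The private version intersects each $P_n$ with $\{t\ge\hat F_n(x)\}$, adds $s$ to $\lambda$, and adds $s\pi_n$ to each $z_n$. The scalar $s\ge0$ is chosen as in Lemma 3.

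A *run* at level $\ell$ starts from the initial state and repeats Algorithm 1. It outputs the average of $\sum_np_nw_n$ over its accepted iterations. FedCut performs a bisection on $\ell$, as specified in Appendix A.

### C. Relationship between rounds and local steps

**Theorem 1 (Linear speedup).** Under Assumptions 1 and 2, for every $H\ge1$, the shared version of FedCut deterministically reaches accuracy $\epsilon$ in

$$R=\tilde O\Big(\frac{d+NG/\epsilon}{H}+\frac G\epsilon\Big) \tag{3}$$

rounds. In particular, $R=\tilde O(d/H+G/\epsilon)$ if $N\le d\epsilon/G$ or $N\le H$. All steps and the output use $q_w=\lceil\log_2(\sqrt b\,\tau/\epsilon)\rceil+9$ bits per weight. In each round, a device uploads the values and subgradients it has computed.

**Theorem 2 (Quantized uploads).** Under the same assumptions, the following hold for every $H\ge1$.

(a) For $b=1$, a randomized form of the shared version reaches accuracy $\epsilon$ within the bound (3). It uses one more bit per weight and uploads $\tilde O(H\tau^2/\epsilon^2)$ bits per device per round.

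(b) For every $b$, the private version deterministically reaches accuracy $\epsilon$ in
$$R=\tilde O\Big(\frac{N(d+G/\epsilon)}H+\frac G\epsilon\Big)$$
rounds. It uses the $q_w$ of Theorem 1 and uploads at most $2dq_w+\tilde O(1)$ bits per device per round.

*Proof.* See Appendix A. ∎

### D. The minimax service delay

**Corollary 1.** Let $b=1$, $N\le d\epsilon/G$ and $4\epsilon/G\le\max_np_n\le2/3$.

(a) For every $H$ with $d\ge(G/\epsilon)^4\log(4NHd)$, the least number of rounds for accuracy $\epsilon$, with unrestricted messages, is $\tilde\Theta(d/H+G/\epsilon)$.

(b) Suppose $d\ge(G/\epsilon)^4\log(4Nd^3)$. Let $T^\star$ be the infimum of (1) over protocols of accuracy $\epsilon$ with $H\le d^2$. Then

$$\tilde\Omega\Big(d\,t^{cp}+\frac G\epsilon t^{cm}\Big)\le T^\star\le\tilde O\Big(\min\Big\{Nd\,t^{cp}+\frac G\epsilon t^{cm},\ \ d\,t^{cp}+\frac{\tau^2}{\epsilon^2}t^{cm}\Big\}\Big).$$

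In particular, $T^\star=\tilde\Theta(d\,t^{cp}+(G/\epsilon)\,t^{cm})$ for bounded $N$.

*Proof.* Part (a) combines Theorem 1 with Propositions 1 and 2, and with $R\ge1$. The lower bound in (b) follows from the same propositions and $T_{tot}\ge\max\{RHt^{cp},Rt^{cm}\}$.

For the upper bounds, note that $t_n^{cp}(q)\le qt^{cp}$ and $t_n^{cm}(q)\le qt^{cm}$ for $q\ge1$. Theorem 2(b) with $H=\lceil Nd\epsilon/G\rceil$ has $R=\tilde O(G/\epsilon)$ and $q_g=\tilde O(1)$. Theorem 2(a) with $H=\lceil d\epsilon/G\rceil$ has $R=\tilde O(G/\epsilon)$ and $q_g=\tilde O(\tau^2/(G\epsilon))$. ∎

Neither choice of $H$ depends on the processor speeds or the link rates.

## V. Comparison with Peer Schemes

The table compares guarantees on the cube in the regime of Corollary 1, omitting logarithmic factors. The sliding row applies the Euclidean guarantees with radius $\sqrt d$. Its dependence on $G$ is that of [8].

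| Scheme | Rounds $R$ | Steps per device $RH$ |
|---|---|---|
| Cutting planes at the server [9], [13] | $d$ | $d$ |
| Communication sliding [6]–[8] | $\sqrt d\,G/\epsilon$ | $d\tau^2/\epsilon^2$ |
| FedCut, shared | $G/\epsilon$ | $d$ |
| FedCut, private | $G/\epsilon$ | $Nd$ |
| Lower bounds | $G/\epsilon$ | $d$ |

On the Euclidean ball, sliding needs $G/\epsilon$ rounds and $\tau^2/\epsilon^2$ steps. For $N\le d\epsilon/G$, Theorem 1 replaces the step count by $\tilde O(d)$, so that $\tau$ enters only through logarithms. Its bound is tight there as well when $N$ is bounded, $\tau\ge2\sqrt d\,\epsilon$, and the conditions of Proposition 2 hold.

## VI. Related Work

Chen et al. [1] study nonconvex stochastic training and validate their design on hardware. We use their delay model, but minimize over all protocols for convex losses. The limits of local SGD under heterogeneity are studied in [3], [4]. For smooth losses, local steps are known to accelerate communication [14] and to exploit Hessian similarity with optimal gradient complexity [15].

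The closest results concern nonsmooth convex losses. Arjevani and Shamir [5] proved a round lower bound of order $1/\epsilon$ for a structured class of algorithms. Lan, Lee and Zhou [6] and Scaman et al. [7] matched it using order $1/\epsilon^2$ local steps. Zhang and Jaillet [8] obtained linear dependence on the heterogeneity. Dong et al. [16] minimize decomposable functions with nearly linear total oracle complexity, and Ghadiri et al. [17] use that method to bound total communication. These two results do not give a number of rounds that falls with $H$.

Our local search is the center-of-gravity method [13]. The potential $S_n$ is inspired by Sherman's area-convex regularizer [18], which weights squared primal coordinates by dual variables. The use of $\cosh|\cdot|$ for vectors follows Pinelis [19]. Lemma 3 is an elementary relative of known comparisons between half-space probabilities and Chernoff bounds for log-concave measures [20]. Theorem 2(a) uses Maurey's sampling argument. The new ingredients are the conversion of simultaneous local searches into $\Omega(H)$ global cuts (Lemma 2), and one potential that accounts for both cuts and price updates.

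## VII. Conclusion and Future Work

For convex Lipschitz losses on the cube, in the regime of Corollary 1, the optimal number of rounds with $H$ local steps is $\tilde\Theta(d/H+G/\epsilon)$. Rounds, local steps and weight precision can therefore be nearly minimized together.

Three limitations remain. First, we do not know whether the factor $N$ in Theorem 2(b) is necessary, so the service delay is not determined in general for many devices. Second, FedCut uses exact integrals of log-concave densities, and we make no claim about their arithmetic cost. Third, our theorems do not cover noisy oracles or nonconvex losses.

## Appendix A. Proof of Theorems 1 and 2

### A. Additional notation and tools

We use three published facts.

- **(F1)** For a log-concave density, every half-space whose boundary contains the mean has probability at least $1/e$ [21].
- **(F2)** Marginals of log-concave functions are log-concave [22].
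- **(F3)** Let $A\succ0$, and let $X$ have density $e^{-V}$, where $V(x)-\frac12\langle Ax,x\rangle$ is convex and may be $+\infty$. If $\phi$ is $L$-Lipschitz in the norm $\langle Ax,x\rangle^{1/2}$, then $\log\mathbb Ee^{\phi(X)-\mathbb E\phi(X)}\le L^2/2$ [23].

The definitions give $|x|_n\le\|x\|$ and $\|\Omega_nx\|_*\le\|x\|$. The mean $\mathsf M(u)$ is a blockwise convex combination of the $u_n$, and it minimizes $\sum_np_n|u_n-x|_n^2$ over $x$. Hence

$$\sum_np_n\pi_n=0,\qquad \sum_np_n\Omega_ne_n=0,\qquad \|\pi_n\|_*\le4G,\qquad \|\nabla_n^h\|_*\le\tau+6G\le13\tau .$$

In particular, $\sum_np_nz_n=0$ at all times.

Call an answer $(v,g)$ of device $n$ at $w$ *valid* if

$$F_n(w)\le v\le F_n(w)+\delta,\qquad \|g\|_*\le\tau,\qquad v+\langle g,w^\star-w\rangle\le F_n(w^\star)+2\delta. \tag{4}$$

The answers in Algorithm 1 are valid. The analysis of the shared version uses nothing else about them.

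The potential $Z$ is defined as follows. In the shared version, $Z=\int_P\prod_nS_n^{\beta p_n}$. In the private version, $Z$ is $e^{\lambda\ell}$ times the product of the integrals of (2).

A shared run is abandoned if $P$ has zero volume. The sets $P_n$ always have positive volume, since $\hat F_n\le F_n+\delta<2\tau$. In the lemmas we assume

$$H\ge H_0:=\lceil16\log(45N\tau/\delta)\rceil .$$

### B. Key lemmas

**Lemma 1 (Concentration).** In both versions, if each $\phi_n$ is $L_n$-Lipschitz on $\mathcal W$ in $|\cdot|_n$, then

$$\log\mathbb E\exp\Big\{\beta\sum_np_n\big(\phi_n(X_n)-\mathbb E\phi_n(X_n)\big)\Big\}\le\frac\beta2\sum_np_nL_n^2 .$$

*Proof.* The function $S_n$ is a constant multiple of $2-|x|_n^2$, which lies in $[1,2]$ on $\mathcal W$. Therefore $-\nabla^2\log S_n\succeq\Omega_n$.

In the shared version, (F3) applies with $A=\beta\sum_np_n\Omega_n$. By Cauchy–Schwarz, $\beta\sum_np_n\phi_n$ has Lipschitz constant at most $(\beta\sum_np_nL_n^2)^{1/2}$ in the corresponding norm.

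In the private version, (F2) shows that the density of $X_n$ is $S_n^{\beta p_n}$ times a log-concave function. Apply (F3) with $A=\beta p_n\Omega_n$ to each $\beta p_n\phi_n$, and use independence. ∎

**Lemma 2 (Local searches give a global cut).** After Step 3,

$$\Pr\Big\{\sum_np_n\big(\hat F_n(X_n)+\langle\pi_n,X_n\rangle\big)\le\theta-2\delta\Big\}\le e^{-H/4}.$$

*Proof.* Let $C_n$ be the last set of device $n$. It is empty if the device stopped early. Otherwise (F1), applied to each conditional law, gives $\Pr\{X_n\in C_n\}\le(1-1/e)^H\le e^{-H/3}$.

Take $x\in\mathcal W\setminus C_n$. For some $h$ we have $\langle\nabla_n^h,x-x_n^h\rangle\ge0$, and so

$$\langle\nabla_n^h,x-w_n^h\rangle\ge-13\tau\rho\ge-\delta .$$

Write $D_n^h=w_n^h-c_n$. Substituting the definition of $\nabla_n^h$ gives

$$\begin{aligned}
\hat F_n(x)+\langle\pi_n,x\rangle&\ge v_n^h+\langle\pi_n,w_n^h\rangle-\delta-G\langle\Omega_nD_n^h,x-w_n^h\rangle\\
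&=\theta_n^h-\delta-G\big(\langle\Omega_nD_n^h,x-c_n\rangle-\tfrac12|D_n^h|_n^2\big).
\end{aligned}$$

Suppose the event of the lemma occurs and $X_n\notin C_n$ for every $n$. Since $\theta_n^h\ge\theta_n$, some tuple $(h_1,\dots,h_N)$ then satisfies

$$\Xi:=\sum_np_n\big(\langle\Omega_nD_n^{h_n},X_n-c_n\rangle-\tfrac12|D_n^{h_n}|_n^2\big)\ge\delta/G .$$

For each fixed tuple, Lemma 1 gives $\mathbb Ee^{\beta\Xi}\le1$. There are at most $H^N$ tuples. The probability in question is therefore at most

$$Ne^{-H/3}+H^Ne^{-\beta\delta/G}=Ne^{-H/3}+e^{-H}\le e^{-H/4},$$

where the last step uses $H\ge12\log(N+1)$. ∎

**Lemma 3 (Iterations that are not accepted).** Every Align or Cut iteration lowers $\log Z$ by at least $\alpha H$. In the private version, the server can choose a suitable $s$ from $O(\log^2(NH\tau/\epsilon))$ uploaded bits per device.

*Proof.* *Shared Cut.* Here $\theta-2\delta>\ell$, and the price terms in Lemma 2 cancel. So $Z$ is multiplied by at most $e^{-H/4}$.

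*Align.* Let $V=\sum_np_n|e_n|_n^2>\delta/G$. Since $\sum_np_n\Omega_ne_n=0$, we have $\sum_np_n\langle\Omega_ne_n,\hat c_n\rangle=V$. Replacing $\hat c_n$ by $c_n$ changes this sum by at most $2\rho$. By Lemma 1, the change in $\log Z$ is

$$\log\mathbb Ee^{-\beta\sum_np_n\langle\Omega_ne_n,X_n\rangle}\le-\beta(V/2-2\rho)\le-\frac{\beta\delta}{4G}\le-\frac H4 .$$

*Private Cut.* Define

$$E_n=\{T_n\ge\hat F_n(X_n)\},\qquad E=\bigcap_nE_n,\qquad Y=\sum_np_n(T_n+\langle\pi_n,X_n\rangle)-\ell .$$

Then $|Y|\le B:=11\tau$. The update changes $\log Z$ by

$$\Lambda(s)=\log\mathbb E[\mathbf 1_Ee^{-sY}]=s\ell+\sum_n\Lambda_n(s),\qquad \Lambda_n(s)=\log\mathbb E\big[\mathbf 1_{E_n}e^{-sp_n(T_n+\langle\pi_n,X_n\rangle)}\big].$$

We claim that $\Lambda(s)\le-H/16$ for some $s$ in the grid

$$\mathcal S=\{0\}\cup\{2^i/B:0\le i\le\lceil\log_2(HB/\delta)\rceil\}.$$

Let $\mu(u)=\Pr(E\cap\{Y\le u\})$. This function is nondecreasing. It is continuous because $Y$ has a density, and log-concave by (F2). Lemma 2 gives $\mu(\delta)\le e^{-H/4}$.

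If $\mu(B)\le e^{1-H/4}$, take $s=0$. Otherwise choose $u_0\in[\delta,B)$ with $\mu(u_0)=e^{-H/4}$, and let $\sigma\ge0$ be a supergradient of $\log\mu$ at $u_0$. Then

$$\mu(u)\le e^{-H/4+\sigma(u-\delta)}\quad\text{for all }u .$$

Taking $u=B$ shows that $\sigma>1/B$. Let $s$ be the largest grid point with $s\le\sigma$, and put $\kappa=s/\sigma$. Either $\kappa\ge1/2$ or $s\ge H/\delta$.

Since $\mu\le1$, we have $\mu(u)\le\mu(u)^\kappa\le e^{-\kappa H/4+s(u-\delta)}$. Integration by parts yields

$$e^{\Lambda(s)}=e^{-sB}\mu(B)+\int_{-B}^Bse^{-su}\mu(u)\,du\le(1+2sB)\,e^{-\kappa H/4-s\delta}.$$

Now $\kappa H/4+s\delta/2\ge H/8$, and $(1+2sB)e^{-s\delta/2}\le1+4B/\delta\le45\tau/\delta\le e^{H/16}$. This proves the claim.

For each $s\in\mathcal S$, device $n$ uploads $\max\{\Lambda_n(s),-H-sB\}$, rounded up to a multiple of $1/N$. Since $\Lambda_n(s)\le10\tau sp_n$, this takes the stated number of bits. The server's resulting estimate $\hat\Lambda$ satisfies

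$$\Lambda(s)\le\hat\Lambda(s)\le\max\{\Lambda(s),-H\}+1 .$$

The server picks a minimizer of $\hat\Lambda$, and obtains $\Lambda(s)\le1-H/16\le-\alpha H$. ∎

**Lemma 4 (Accepted iterations).** An Accept iteration raises $\log Z$ by at most

$$\frac{\alpha\beta}G\Big(\ell+6\delta-\sum_np_nF_n(w_n)\Big).$$

*Proof.* Put $\Delta_n=w_n-\mathsf M(w)$, so that $\|\Delta_n\|\le2$. The Hessian of $u\mapsto\cosh|u|$ is at most $\cosh|u|\cdot I$. Moreover, $\cosh|u|$ grows by a factor less than $2$ along a move of length at most $2\alpha$. By Taylor's theorem, the updated function $S_n'$ satisfies

$$\log\frac{S_n'(x)}{S_n(x)}\le\alpha\phi_n(x)+2\alpha^2|\Delta_n|_n^2,\qquad \phi_n(x):=\langle\Omega_n\psi_n(x),\Delta_n\rangle .$$

The function $\phi_n$ is a quotient, and we bound its Lipschitz constant in $|\cdot|_n$.

- The numerator is $\sum_j\omega_{n,j}r_j(2-|x_{[j]}|^2)$, for constants with $|r_j|\le|\Delta_{n,[j]}|$. By Cauchy–Schwarz, it is bounded by $2|\Delta_n|_n$ and is $2|\Delta_n|_n$-Lipschitz.
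- The denominator $2-|x|_n^2$ is at least $1$ and is $2$-Lipschitz.

Hence $\phi_n$ is $6|\Delta_n|_n$-Lipschitz. Since $Z'/Z=\mathbb E\prod_n(S_n'(X_n)/S_n(X_n))^{\beta p_n}$, Lemma 1 gives

$$\log\frac{Z'}Z\le\alpha\beta\sum_np_n\mathbb E\phi_n(X_n)+20\alpha^2\beta\sum_np_n|\Delta_n|_n^2 . \tag{5}$$

Consider the first sum. The definition of $\mathsf M$ implies

$$G\sum_np_n\langle\Omega_n\hat\psi_n,\Delta_n\rangle=\sum_np_n\langle\pi_n,w_n\rangle .$$

As $\|\hat\psi_n-\mathbb E\psi_n(X_n)\|\le2\rho$ and $4G\rho\le\delta/2$, we obtain

$$G\sum_np_n\mathbb E\phi_n(X_n)\le\sum_np_n\langle\pi_n,w_n\rangle+\delta/2 .$$

Consider the second sum. Step 2 did not end the iteration, so

$$\sum_np_n|c_n-\mathsf M(\hat c)|_n^2\le2\delta/G+2\rho^2\le3\delta/G .$$

The minimizing property of $\mathsf M(w)$ then gives

$$\sum_np_n|\Delta_n|_n^2\le\sum_np_n|w_n-\mathsf M(\hat c)|_n^2\le2\sum_np_n|w_n-c_n|_n^2+6\delta/G .$$

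Substituting both bounds into (5), with $20\alpha=1/4$, yields

$$\frac G{\alpha\beta}\log\frac{Z'}Z\le\sum_np_n\Big(\langle\pi_n,w_n\rangle+\frac G2|w_n-c_n|_n^2\Big)+2\delta .$$

The $n$th bracket is at most $\theta_n+\delta-F_n(w_n)$. Finally, $\theta\le\ell+3\delta$. ∎

**Lemma 5 (One run).** Let $D=d$ in the shared version and $D=N(d+1)$ in the private version. Put

$$\Gamma=\beta\log(4m)+D\log(3\tau/\delta),\qquad R_0=\lfloor\Gamma/(\alpha H)\rfloor+1 .$$

If $\ell\ge F^\star+4\delta$ and all answers are valid, then a run of $R_0$ iterations is not abandoned and accepts at least once. Its output satisfies $F(\hat w)\le\ell+7\delta$.

*Proof.* Let $Z_0$ be the initial potential. We first show that, at all times,

$$\log(Z/Z_0)\ge\beta\sum_np_n\|U_n\|-\Gamma . \tag{6}$$

Let $\mathcal B=w^\star+\frac{\delta}{2\tau}(\mathcal W-w^\star)$, a subset of $\mathcal W$ of relative volume $(\delta/2\tau)^d$. By (4), every function $\hat F_n$ built during the run is at most $F_n(w^\star)+3\delta$ on $\mathcal B$. Also, $S_n\le2m$ initially, and $S_n\ge\frac12e^{\|U_n\|}$ always.

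In the shared version, $\mathcal B\subset P$ at all times, and (6) follows.

In the private version, $P_n$ contains $\mathcal B\times[F_n(w^\star)+3\delta,\,F_n(w^\star)+4\delta]$. Under the uniform law on the product of these sets, the exponent

$$\lambda\ell-\sum_np_n(\lambda t_n+\langle z_n,x_n\rangle)$$

has mean $\lambda(\ell-F^\star-3.5\delta)\ge0$. Here we used $\sum_np_nz_n=0$ and the fact that all $x_n$ have the same mean. Jensen's inequality gives (6).

Suppose that $K$ iterations are accepted and $J=R_0-K$ are not. If $K=0$, then Lemma 3 and (6) give $\alpha HR_0\le\Gamma$, which is false. So $K\ge1$.

Let $\bar w_n$ and $w^\circ$ be the averages of $w_n$ and $\mathsf M(w)$ over the accepted iterations. Then $U_n=\alpha K(\bar w_n-w^\circ)$ and $\hat w=\sum_np_n\bar w_n$. Convexity, Assumption 2 and the identity $\sum_np_n(F-F_n)(w^\circ)=0$ give

$$F(\hat w)\le\sum_np_nF(\bar w_n)\le\sum_np_nF_n(\bar w_n)+G\sum_np_n\|\bar w_n-w^\circ\| . \tag{7}$$

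Summing Lemmas 3 and 4 over the run and using convexity of each $F_n$ gives

$$\log(Z/Z_0)\le\frac{\alpha\beta K}G\Big(\ell+6\delta-\sum_np_nF_n(\bar w_n)\Big)-\alpha HJ .$$

Together with (6) and (7), this yields

$$\frac{\alpha\beta K}G\big(F(\hat w)-\ell-6\delta\big)+\alpha HJ\le\Gamma .$$

If $F(\hat w)>\ell+7\delta$, then $\beta\delta/G\ge H$ would again imply $\alpha HR_0\le\Gamma$. ∎

### C. Main results

**Bisection.** Start with $\ell^-=-\tau$, $\ell^+=\tau$ and the stored model $0$. Perform a run at the midpoint $\ell$. If it produces an output $\hat w$, use one more round to collect the values $F_n(Q(\hat w))$, rounded up to multiples of $\delta$. The run *passes* if their weighted sum is at most $\ell+9\delta$. In that case, store $Q(\hat w)$ and set $\ell^+=\ell$. In every other case, set $\ell^-=\ell$.

By Lemma 5 and $\tau\rho\le\delta$, every run with $\ell\ge F^\star+4\delta$ passes. Hence $\ell^-<F^\star+4\delta$ throughout, and the stored model has loss at most $\ell^++9\delta$. After $\lceil\log_2(2\tau/\delta)\rceil$ runs, $\ell^+-\ell^-\le\delta$. The stored model then has loss at most $F^\star+14\delta=F^\star+\epsilon$.

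**Rounds and uploads.** A shared iteration takes one round. The devices upload their answers, and every party can then replay all local searches.

A private iteration takes at most two rounds. Device $n$ first uploads $\hat c_n$ and $\hat\psi_n$. After its search, it uploads $w_n$, $\theta_n$ and the table of Lemma 3. Each of these vectors takes $dq_w$ bits. Since $|\theta_n|=O(\tau)$, the score takes $O(\log(\tau/\delta))$ bits.

In both versions,

$$R=O\Big(\log\frac\tau\delta\,\Big[\frac DH\log\frac\tau\delta+\frac G\delta\Big(1+\frac{N\log H}H\Big)\log(4m)\Big]\Big).$$

If $H<H_0$, run the algorithm with parameter $H_0$ and spread each search over several rounds. This costs one more logarithmic factor. If $H$ exceeds $H_0+D+\lceil NG/\epsilon\rceil$, use only that many steps per round. This proves Theorem 1 and Theorem 2(b).

**Sparse subgradients.** Let $b=1$. Before using a subgradient $g$, the device replaces it by $\tilde g=(\tau/\nu)\sum_{l=1}^\nu\xi_l$. The $\xi_l$ are independent. Each equals $\operatorname{sign}(g_i)$ times the $i$th unit vector with probability $|g_i|/\tau$, and is zero with the remaining probability.

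Then $\|\tilde g\|_*\le\tau$, and $\tilde g$ takes $\nu\lceil\log_2(2d+1)\rceil$ bits. Conditionally on the past, Hoeffding's inequality gives

$$\Pr\{\langle\tilde g-g,w^\star-w\rangle>\delta\}\le e^{-\nu\delta^2/(8\tau^2)} .$$

With $\nu=\lceil8\tau^2\delta^{-2}\log(NRH/\gamma)\rceil$, all answers are valid with probability at least $1-\gamma$. The error never exceeds $2\tau$. Running the protocol for accuracy $\epsilon/2$ with $\gamma=\epsilon/(4\tau)$ proves Theorem 2(a). ∎

## Appendix B. Proof of Propositions 1–3

Each proof draws a random instance. It therefore suffices to bound the average error for a fixed random seed of the protocol.

### A. Proposition 1

For uniform $s\in\{\pm1\}^d$, let $f_s(w)=\max_is_iw_i$. Its minimum is at most $-1/\sqrt b$. The oracle uses the first maximizing index $i$. Given the query, the answer is determined by $(i,s_i)$, so it has at most $2d$ possibilities.

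For the first claim, give $(G/2)f_s$ to a device of largest weight and zero to the others. For the second, give $\tau f_s$ to every device. In both cases $F=cf_s$ with $c\ge2\sqrt b\,\epsilon$. The number $T$ of informative answers is at most $RH$ and $NRH$, respectively.

The protocol has at most $(2d)^T$ possible outputs, and each has $f_s(\hat w)<0$ for at most one $s$. Its average error is thus at least $2\epsilon\,(1-(2d)^T2^{-d})$. Accuracy $\epsilon$ requires $(2d)^T\ge2^{d-1}$. ∎

### B. Proposition 2

Suppose that $k:=R+1<G/(192\epsilon)$. Then $k^2\le d$ and $d\ge128k^4\log(4NHd)$.

Choose disjoint coordinate sets $I_1,\dots,I_k$, each of size $r=\lfloor d/k\rfloor\ge d/(2k)$, and independent uniform signs $s_i$. Define

$$y_0=1,\qquad y_l(w)=\frac{\sqrt b}r\sum_{i\in I_l}s_iw_i,\qquad a_l=\Big(y_{l-1}-y_l-\frac1{2k}\Big)_+\quad(1\le l\le k).$$

Let $f_{\rm odd}=(\frac1k\sum_{l\text{ odd}}a_l^2)^{1/2}$, and define $f_{\rm even}$ in the same way. Both are convex. Cauchy–Schwarz gives $\frac1k\sum_{l\ge1}y_l(w)^2\le2\|w\|^2$. So both functions are $2$-Lipschitz and at most $3$ on $\mathcal W$.

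Since $\max_np_n\le2/3$, the devices split into two groups of weight at least $1/3$ each. Give $(G/8)f_{\rm odd}$ to one group and $(G/8)f_{\rm even}$ to the other. The oracle returns the gradient where the loss is positive, and zero elsewhere. Assumptions 1 and 2 hold, and $F^\star=0$ is attained at $s/\sqrt b$.

If $y_k(w)\le1/(4k)$, then telescoping gives $\sum_la_l\ge1/4$. In that case,

$$F(w)\ge\frac G{24}(f_{\rm odd}+f_{\rm even})\ge\frac G{24k}\sum_la_l\ge\frac G{96k}. \tag{8}$$

Consider a censored execution, in which the oracles of round $t$ omit every term $a_l$ with $l>t$. A query in round $t$ depends only on the signs in $I_1,\dots,I_t$ if the device holds $a_t$. Otherwise it depends only on the signs in $I_1,\dots,I_{t-1}$. So for every omitted term $a_l$ of that device, the query is independent of the signs in both $I_{l-1}$ and $I_l$. The final output is independent of the signs in $I_k$.

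For $w\in\mathcal W$ independent of the signs in $I_l$, the squared coefficients of those signs in $y_l(w)$ sum to at most $d/r^2\le4k^2/d$. Hoeffding's inequality gives

$$\Pr\{|y_l(w)|>1/(4k)\}\le2e^{-d/(128k^4)} .$$

There are at most $NHk^2$ relevant pairs $(w,l)$. With probability at least $1/2$, all omitted terms therefore vanish at the queries, and $y_k(\hat w)\le1/(4k)$. On this event the true and censored executions coincide. By (8), the average error is at least $G/(192k)>\epsilon$, a contradiction. ∎

### C. Proposition 3

Let $\Delta=2^{1-q_w}$ and $u=w_1-\Delta/2$. Give all devices the same loss, chosen uniformly from

$$f^\pm(w)=\frac\tau2\max\Big\{|u|,\ \frac\Delta5\pm\frac u2\Big\}.$$

Every grid point has $|u|\ge\Delta/2$, and near such a point both losses equal $\tau|u|/2$. The protocol cannot distinguish them. Each has minimum $\tau\Delta/15$, while their average is at least $\tau\Delta/10$ everywhere. Hence $\epsilon\ge\tau\Delta/30$, which gives $2^{q_w}\ge\tau/(15\epsilon)$. ∎

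## References

[1] R. Chen, D. Shi, X. Qin, D. Liu, M. Pan, and S. Cui, "Service delay minimization for federated learning over mobile devices," arXiv:2205.09868, 2022.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," NeurIPS, 2020.

[4] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," COLT, 2024.

[5] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[6] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, 2020.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," NeurIPS, 2018.

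[8] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[9] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[11] J. Diakonikolas and C. Guzmán, "Lower bounds for parallel and randomized convex optimization," COLT, 2019.

[12] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[13] A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Math. Dokl.*, 1965; D. J. Newman, "Location of the maximum on unimodal surfaces," *J. ACM*, 1965.

[14] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," ICML, 2022.

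[15] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari, "Optimal gradient sliding and its application to distributed optimization under similarity," arXiv:2205.15136, 2022.

[16] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," NeurIPS, 2022.

[17] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," STOC, 2024.

[18] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," STOC, 2017.

[19] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[20] S. Brazitikos and G. Chasapis, "Sharp estimates for the Cramér transform of log-concave measures and geometric applications," preprint.

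[21] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, 2007.

[22] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

[23] S. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal.*, 2000.
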